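\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\KL}{D_{\operatorname{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\dmax}{\delta_{\max}}

\title{Asymptotics of Best-of-$N$ Alignment by Pointwise Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a memoryless language model emit $m$ tokens, and let the reward be additive over tokens. Write $\phi_\delta^m$ for the model of highest expected reward within KL divergence $m\delta$ of this reference, and $\pi_N^m$ for the law of the best of $N=\exp(m\delta)$ reference samples. Yang, Salamatian, Sun, Suresh and Beirami showed that $\KL(\pi_N^m\|\phi_\delta^m)=o(m)$. We give a short proof of a stronger statement: for large $m$, every sequence $y$ satisfies $\pi_N^m(y)\le e^{2\sqrt m}\phi_\delta^m(y)$. The proof uses a union bound and the central limit theorem, and the latter can be replaced by Chebyshev's inequality. It needs no types, no large deviation principle, and no estimate of the expected reward of best-of-$N$. It covers every $\delta$ for which $\phi_\delta^m$ is not a point mass; for all other $\delta$ the divergence is infinite.
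\end{abstract}

\section{Introduction}

Aligning a language model means raising the reward of its outputs without moving far from a reference model. \emph{KL-constrained reinforcement learning (RL)} treats this as an optimization problem with a budget on KL divergence. \emph{Best-of-$N$} samples the reference $N$ times and keeps the winner. It involves no training, yet spends its KL budget very efficiently in experiments \citep{gao}. The main theorem of \citet[Theorem~2]{yang} offers an explanation: for a memoryless reference and a linear reward, the KL divergence between the two aligned models is sublinear in the sequence length.

Both earlier proofs that we know of compute the limiting expected reward of best-of-$N$, and combine it with a bound on its divergence from the reference \citep{beirami}. \citet{yang} find the limiting reward by showing that the type of the winner converges, using Sanov's theorem, the Pythagorean identity for information projections, and a case analysis of exponents. \citet{memory}, who extend the theorem to Markov sources, give the simplest earlier argument known to us. They derive a large deviation principle (LDP) for the reward, match a level set of its rate function with the optimal value of the RL problem, and prove that the largest of the $N$ normalized rewards converges in probability and in mean. \citet{mroueh} states a finite-$N$ bound, but it is exponential in the range of the reward and does not give the limit in this regime.

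We instead compare the two distributions one sequence at a time. A sequence of high reward can win only if it is sampled. A sequence of low reward can win only if nothing better is sampled. These two observations give the following.

\begin{itemize}
\item We prove that best-of-$N$ is pointwise at most $e^{2\sqrt m}$ times the optimal KL-constrained model (Theorem~\ref{thm:pointwise}). Taking logarithms gives the theorem of \citet{yang}, with a rate (Theorem~\ref{thm:main}).
\item We determine the exact range of budgets for which that theorem holds. Its printed range includes budgets at which the optimal model is a point mass, and these have to be excluded.
\item We recover the convergence of types and rewards as a corollary. The proof also shows that best-of-$N$ does not satisfy the LDP conjectured by \citet{yang}.
\end{itemize}

The ingredients are classical. Estimating a rare event by tilting and then applying a normal approximation goes back to \citet{cramer} and \citet{bahadur}. \citet{chatterjee} use the fluctuations of the log-likelihood ratio to show that importance sampling needs about $\exp(\KL)$ samples, and \citet{huang} analyze the reward of best-of-$N$ through likelihood ratios. The doubly exponential bound on missing a set is the covering step of rate-distortion theory \citep[Chapter~10]{cover}, and the union bound for best-of-$N$ is folklore. What we have not seen elsewhere is their combination into a pointwise comparison.

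\section{Problem Setup}

All statements hold for each prompt separately, so we fix a prompt and drop it from the notation. Let $\mathcal Y$ be a finite set of responses, $\bp$ a reference distribution with full support on $\mathcal Y$, and $r:\mathcal Y\to\mathbb R$ a reward. Logarithms are natural, and $\KL(\bpsi\|\bp)=\sum_y\bpsi(y)\log\frac{\bpsi(y)}{\bp(y)}$.

\begin{definition}[KL-constrained RL]
An optimal aligned model for the budget $\Delta\ge0$ is a maximizer of $\E_{\bpsi}\,r$ among the distributions $\bpsi$ on $\mathcal Y$ with $\KL(\bpsi\|\bp)\le\Delta$.
\end{definition}

\begin{definition}[best-of-$N$]
Best-of-$N$ takes $N$ independent samples from $\bp$ and outputs one whose reward is largest. Ties may be broken by any rule.
\end{definition}

\section{Optimality of the Tilted Model}

It is well known that the optimal aligned model is an exponential tilt of the reference \citep{korbak,yang}. To keep the paper self-contained we include the standard verification, which is also the computation behind Lemma~2 of \citet{yang}.

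\begin{lemma}[a tilt is optimal for its own budget]\label{lem:tilt}
Let $\bphi(y)\propto\bp(y)e^{\alpha r(y)}$ with $\alpha>0$. Then $\bphi$ is the unique optimal aligned model for the budget $\KL(\bphi\|\bp)$.
\end{lemma}

\begin{proof}
If $\bpsi\ne\bphi$ and $\KL(\bpsi\|\bp)\le\KL(\bphi\|\bp)$, then
\[
0<\KL(\bpsi\|\bphi)=\KL(\bpsi\|\bp)-\E_{\bpsi}\log\frac{\bphi}{\bp}
\le\E_{\bphi}\log\frac{\bphi}{\bp}-\E_{\bpsi}\log\frac{\bphi}{\bp}
=\alpha\,(\E_{\bphi}\,r-\E_{\bpsi}\,r).\qedhere
\]
\end{proof}

\section{Main Results}

From now on the responses are sequences $y=(y_1,\dots,y_m)$ over $[K]=\{1,\dots,K\}$, with $K\ge2$, and the following two assumptions are in force.

\begin{assumption}[memoryless reference model]
The reference is the product distribution $\bp=p^m$, where $p$ is a distribution on $[K]$ with positive entries.
\end{assumption}

\begin{assumption}[linear reward]
The reward is $r(y)=\sum_{i=1}^m\log q(y_i)$, where $q$ is a distribution on $[K]$ with distinct positive entries.
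\end{assumption}

This includes the setting of \citet{yang}, who also require the entries of $p$ to be distinct and all entries of $p$ and $q$ to exceed some $\zeta>0$.

\subsection{The KL-Constrained Model}

Let $k^*$ be the token that maximizes $q$, and put $\dmax=\log(1/p(k^*))$.

\begin{lemma}[the optimal aligned model is memoryless]\label{lem:product}
For the budget $m\delta$, the optimal aligned model is unique and is a product $\phi_\delta^m$, where $\phi_\delta$ does not depend on $m$.
\begin{enumerate}
\item[(a)] If $\delta=0$, then $\phi_\delta=p$.
\item[(b)] If $0<\delta<\dmax$, then $\phi_\delta\propto p\,q^\alpha$ for some $\alpha>0$, and $\KL(\phi_\delta\|p)=\delta$.
\item[(c)] If $\delta\ge\dmax$, then $\phi_\delta$ is the point mass at $k^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only $p^m$ is feasible.

(b) The distribution proportional to $p\,q^\alpha$ moves continuously from $p$ towards the point mass at $k^*$ as $\alpha$ goes from $0$ to $\infty$. Its divergence from $p$ starts at $0$ and tends to $\dmax$, so it equals $\delta$ for some $\alpha>0$. The $m$-fold product is then proportional to $p^me^{\alpha r}$ and has divergence $m\delta$ from $p^m$, so Lemma~\ref{lem:tilt} applies.

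(c) The sequence $(k^*,\dots,k^*)$ is the only maximizer of $r$. The point mass on it has divergence $m\dmax$ from $p^m$, so it is feasible.
\end{proof}

\subsection{The Best-of-$N$ Model}

Let $N$ be $\exp(m\delta)$ rounded to an integer in either direction, so that $|\log N-m\delta|\le\log2$. Let $\pi_N^m$ be the law of the best-of-$N$ output.

\begin{theorem}[pointwise domination]\label{thm:pointwise}
Let $0\le\delta<\dmax$. For all sufficiently large $m$,
\[
\pi_N^m(y)\le e^{2\sqrt m}\,\phi_\delta^m(y)\qquad\text{for every }y\in[K]^m.
\]
\end{theorem}

\begin{proof}
If $\delta=0$, then $N=1$ and both distributions are $p^m$. For $\delta>0$, define
\[
W(y)=\log\frac{N\,p^m(y)}{\phi_\delta^m(y)}=\log N-\sum_{i=1}^m\log\frac{\phi_\delta(y_i)}{p(y_i)},
\qquad
A=\bigl\{y:\sqrt m\le W(y)\le2\sqrt m\bigr\}.
\]
By Lemma~\ref{lem:product}(b), $W$ is a constant minus $\alpha r$, so a larger $W$ means a strictly smaller reward. Under $\phi_\delta^m$ the summands are i.i.d., bounded and nonconstant, with mean $\delta$. By the central limit theorem, $W/\sqrt m$ converges in law to a centered Gaussian of positive variance. Hence $\phi_\delta^m(A)\ge c$ for some constant $c>0$ and all large $m$, and
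\begin{equation}\label{eq:hit}
N\,p^m(A)=\sum_{z\in A}e^{W(z)}\phi_\delta^m(z)\ge c\,e^{\sqrt m}.
\end{equation}

Suppose $W(y)\le2\sqrt m$. To be returned, $y$ must be one of the $N$ samples, so
\begin{equation}\label{eq:high}
\pi_N^m(y)\le N\,p^m(y)=e^{W(y)}\phi_\delta^m(y)\le e^{2\sqrt m}\phi_\delta^m(y).
\end{equation}

Suppose $W(y)>2\sqrt m$. Every sequence in $A$ beats $y$, so $y$ can be returned only if all $N$ samples miss $A$. By \eqref{eq:hit},
\begin{equation}\label{eq:low}
\pi_N^m(y)\le\bigl(1-p^m(A)\bigr)^N\le\exp\bigl(-c\,e^{\sqrt m}\bigr)\le\Bigl(\min_k\phi_\delta(k)\Bigr)^m\le\phi_\delta^m(y).
\end{equation}
The third inequality does not involve $y$, and holds for large $m$ because $e^{\sqrt m}/m\to\infty$.
\end{proof}

The theorem of \citet{yang} follows at once.

\begin{theorem}[asymptotic equivalence]\label{thm:main}
If $0\le\delta<\dmax$, then $\KL(\pi_N^m\|\phi_\delta^m)\le2\sqrt m$ for all large $m$. In particular,
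\[
\lim_{m\to\infty}\frac1m\KL(\pi_N^m\|\phi_\delta^m)=0.
\]
If $\delta\ge\dmax$, then $\KL(\pi_N^m\|\phi_\delta^m)=\infty$ for every $m$.
\end{theorem}

\begin{proof}
In the first case, the divergence is nonnegative and is an average of $\log(\pi_N^m/\phi_\delta^m)$, which is at most $2\sqrt m$ by Theorem~\ref{thm:pointwise}. In the second case, $\phi_\delta^m$ is a point mass, whereas $\pi_N^m(y)\ge p^m(y)^N>0$ for every $y$.
\end{proof}

\citet{yang} state the limit for $\delta\in[0,\log(1/\zeta)]$, an interval that extends beyond $\dmax$ because $p(k^*)>\zeta$. Their proof represents $\phi_\delta$ as a tilt with a finite parameter, which tacitly requires $\delta<\dmax$. Theorem~\ref{thm:main} therefore proves their statement for every budget at which it is true, and shows that it fails at the others.

The convergence of types and rewards, from which the original proof was built \citep[Lemmas~7 and~8]{yang}, can now be read off. Let $t_k(y)$ be the fraction of the tokens of $y$ that equal $k$, and let $\bar r_\delta=\sum_k\phi_\delta(k)\log q(k)$.

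\begin{corollary}[type and reward of best-of-$N$]\label{cor:type}
Let $0<\delta<\dmax$, $\epsilon>0$ and $Y\sim\pi_N^m$. Then $\E\,r(Y)/m\to\bar r_\delta$. Moreover, with $c$ as in \eqref{eq:hit} and for all large $m$,
\begin{align}
\mathbb P\Bigl(\max_k|t_k(Y)-\phi_\delta(k)|>\epsilon\Bigr)&\le2K\exp\bigl(2\sqrt m-2m\epsilon^2\bigr),\label{eq:type}\\
\mathbb P\bigl(r(Y)/m<\bar r_\delta-\epsilon\bigr)&\le K^m\exp\bigl(-c\,e^{\sqrt m}\bigr).\label{eq:tail}
\end{align}
\end{corollary}

\begin{proof}
Under $\phi_\delta^m$, Hoeffding's inequality bounds the probability that $|t_k-\phi_\delta(k)|>\epsilon$ by $2e^{-2m\epsilon^2}$. Summing over $k$ and applying Theorem~\ref{thm:pointwise} gives \eqref{eq:type}. The mean converges because $r/m=\sum_kt_k\log q(k)$ and $0\le t_k\le1$. Finally, $W(y)=\log N-m\delta+\alpha(m\bar r_\delta-r(y))$. For large $m$, every $y$ with $r(y)/m<\bar r_\delta-\epsilon$ therefore has $W(y)>2\sqrt m$, and summing the bound $\exp(-ce^{\sqrt m})$ from \eqref{eq:low} gives \eqref{eq:tail}.
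\end{proof}

\citet[Section~4.2]{yang} conjecture that the per-token reward satisfies an LDP with the same rate function under $\pi_N^m$ as under $\phi_\delta^m$. The bound \eqref{eq:tail} rules this out for $0<\delta<\dmax$. Their rate function takes the finite value $\KL(p\|\phi_\delta)$ at the reward $\bar r_0$ of the reference, and $\bar r_0<\bar r_\delta$ by Lemma~\ref{lem:tilt}. Under $\pi_N^m$, however, the probability of a small neighborhood of $\bar r_0$ decays faster than any exponential.

\section{Concluding Remarks}

The asymptotic equivalence of best-of-$N$ and KL-constrained RL comes down to the three estimates \eqref{eq:hit}--\eqref{eq:low}. Memorylessness enters them in two places: in the lower bound on $\phi_\delta^m(A)$, and in the fact that every sequence has probability at least $e^{-O(m)}$ under the aligned model. The same proof applies to any positively tilted model with these two properties. We have not tried to optimize the exponent $2\sqrt m$, and we do not treat the Markov sources of \citet{memory}.

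\begin{thebibliography}{99}

\bibitem[Bahadur and Ranga~Rao(1960)]{bahadur}
R.~R. Bahadur and R.~Ranga Rao.
On deviations of the sample mean.
\emph{Annals of Mathematical Statistics}, 31(4), 1960.

\bibitem[Balasundaram and Rameshwar(2026)]{memory}
H.~Balasundaram and V.~A. Rameshwar.
The asymptotics of language model alignment with memory.
arXiv:2610.01828, 2026.

\bibitem[Beirami et~al.(2025)]{beirami}
A.~Beirami, A.~Agarwal, J.~Berant, A.~D'Amour, J.~Eisenstein, C.~Nagpal, and A.~T. Suresh.
Theoretical guarantees on the best-of-$n$ alignment policy.
In \emph{ICML}, 2025. arXiv:2401.01879.

\bibitem[Chatterjee and Diaconis(2018)]{chatterjee}
S.~Chatterjee and P.~Diaconis.
The sample size required in importance sampling.
\emph{Annals of Applied Probability}, 28(2), 2018. arXiv:1511.01437.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

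\bibitem[Cram\'er(1938)]{cramer}
H.~Cram\'er.
Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es.
\emph{Actualit\'es Scientifiques et Industrielles}, 736, 1938.

\bibitem[Gao et~al.(2023)]{gao}
L.~Gao, J.~Schulman, and J.~Hilton.
Scaling laws for reward model overoptimization.
In \emph{ICML}, 2023.

\bibitem[Huang et~al.(2025)]{huang}
A.~Huang, A.~Block, Q.~Liu, N.~Jiang, A.~Krishnamurthy, and D.~J. Foster.
Is best-of-$N$ the best of them? Coverage, scaling, and optimality in inference-time alignment.
arXiv:2503.21878, 2025.

\bibitem[Korbak et~al.(2022)]{korbak}
T.~Korbak, E.~Perez, and C.~L. Buckley.
RL with KL penalties is better viewed as Bayesian inference.
In \emph{Findings of EMNLP}, 2022.

\bibitem[Mroueh(2024)]{mroueh}
Y.~Mroueh.
Information theoretic guarantees for policy alignment in large language models.
arXiv:2406.05883, 2024.

\bibitem[Yang et~al.(2024)]{yang}
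J.~Q. Yang, S.~Salamatian, Z.~Sun, A.~T. Suresh, and A.~Beirami.
Asymptotics of language model alignment.
In \emph{IEEE ISIT}, 2024. Statement numbers refer to arXiv:2404.01730.

\end{thebibliography}

\appendix

\section{Proof Without the Central Limit Theorem}

The proof above is complete as it stands. Here we show that Chebyshev's inequality can replace the central limit theorem, at the cost of changing $2\sqrt m$ to $C\sqrt m$ in Theorems~\ref{thm:pointwise} and~\ref{thm:main}, where $C$ depends only on $p$, $q$ and $\delta$. Only the set $A$ changes.

Let $0<\delta<\dmax$, $\ell(k)=\log(\phi_\delta(k)/p(k))$ and $b=\max_k|\ell(k)|$. Put $j=\lceil(2b+1)\sqrt m/\delta\rceil$ and $n=m-j$, which is positive for large $m$. Take
\[
A=\Bigl\{y\in[K]^m:\Bigl|\sum_{i=1}^n\ell(y_i)-n\delta\Bigr|\le2b\sqrt m\Bigr\}.
\]
Under $\phi_\delta^m$ the sum has mean $n\delta$ and variance at most $mb^2$, so $\phi_\delta^m(A)\ge3/4$. Membership in $A$ depends only on the first $n$ tokens. Changing measure on those tokens gives
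\[
N\,p^m(A)\ge\tfrac12e^{m\delta}\cdot\tfrac34e^{-n\delta-2b\sqrt m}\ge\tfrac38e^{\sqrt m},
\]
which is the bound \eqref{eq:hit} with $c=3/8$. On $A$ we have $W\le\log2+j\delta+2b\sqrt m+jb\le C\sqrt m$. The two cases \eqref{eq:high} and \eqref{eq:low} now apply with the threshold $C\sqrt m$ in place of $2\sqrt m$. \qed

\end{document}
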